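# When are random correlations strong? The radius of convergence of the entropy expansion for unbiased spins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum entropy compatible with given pairwise correlations can be expanded in powers of those correlations. Azhar and Bialek proposed calling correlations strong when this expansion fails. We locate the failure exactly for random correlations among Ising spins of zero magnetization, in the limit where $N\to\infty$ with $N\langle C^2\rangle$ fixed. The correlation coefficients are the sum of an arbitrary pattern with entries $O(1/N)$ and a rotationally invariant random matrix whose spectrum obeys two explicit inequalities. We prove that the radius of convergence is asymptotically the reciprocal of the operator norm, the largest value any matrix allows. We also sum the series, with vanishing error in the total entropy. For independent Gaussian coefficients of mean $\mu/N$ and variance $v/N$, the series converges with high probability if $v<1/4$ and $|\mu|<(1+\sqrt{1-4v})/2$, and diverges outside the closure of this region. For the spurious covariances among $N$ independent Gaussian signals observed $K$ times, the threshold is $K/N=3+2\sqrt2$.

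## I. Introduction

Recordings from large groups of neurons often show correlations that are small for each pair but present for nearly every pair. Maximum entropy models built from these correlations describe the data well [2], and it has been disputed whether this reflects anything more than their small size [3]. Azhar and Bialek [1] turned the dispute into a definite question. Multiply every correlation coefficient by $F$, expand the maximum entropy in powers of $F$, and ask whether the expansion still works at $F=1$.

They computed the series through fourth order and compared successive terms for retinal data. They also observed that, when all coefficients come from one distribution, a thermodynamic limit calls for holding $N\langle C^2\rangle$ fixed. Finally, they warned that correlations too small to be statistically significant might already be strong.

Much is known about individual terms. Sessak and Monasson [4] summed the ring diagrams to a log-determinant. Related expansions in the couplings were studied by Plefka [5] and, for rotationally invariant matrices, in Refs [6,7]. But taking $N\to\infty$ term by term does not decide convergence, because it misses every order that grows with $N$. Classical rigorous solutions of the inverse problem, such as Ref [8], assume absolutely summable correlations, whereas here $\sum_j|C_{ij}|$ grows like $\sqrt N$. Castellana and Bialek [9] study a different problem, in which only the distribution of the correlations is prescribed.

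The closest rigorous results concern two neighboring questions. For prescribed random *couplings*, graph expansions and second moments control the high temperature phase [10,11], and also exclude zeros of the partition function at complex temperature [12]. For prescribed random *correlations*, Ref [13] shows that a uniformly chosen correlation matrix is realizable by spins with high probability. We borrow the use of graph expansions and second moments. Our question, however, requires solving $N(N-1)/2$ equations for unknown complex couplings, exactly and throughout a disc of values of $F$.

Here we do this for spins of zero magnetization. The correlations may contain any fixed pattern with entries $O(1/N)$, together with rotationally invariant randomness satisfying two spectral inequalities. Let $C$ be the matrix of correlation coefficients, with zero diagonal. Within this class, and away from the borderline, the answer for large $N$ is that *the series converges exactly when both $I+C$ and $I-C$ are positive definite.*

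## II. Calculation of the entropy

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. Entropy is in nats. "With high probability" means with probability tending to one as $N\to\infty$. Constants $c$ do not depend on $N$ and may change between lines.

### A. The general case

Let $C\ne0$ be real and symmetric with zero diagonal. Let $S(C)$ be the largest entropy of a distribution on $\{\pm1\}^N$ with $\langle\sigma_i\rangle=0$ and $\langle\sigma_i\sigma_j\rangle=C_{ij}$ for $i\neq j$. The realizable matrices form a polytope with $0$ in its interior. In the interior, $S$ is real analytic and the maximizer is the unique Ising model

$$P(\sigma)\propto\exp\Big(\tfrac12\sum_{i\ne j}J_{ij}\sigma_i\sigma_j\Big)$$

with these correlations. The expansion of Ref [1] is

$$S(FC)=N\ln2+\sum_{k\ge2}F^k\Delta S_k .\tag{1}$$

We denote its radius of convergence by $F_c$.

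**Proposition 1.** *For every $N$ and $C$, $F_c\le1/\|C\|$.*

*Proof.* Changing the sign of $C$ if necessary, assume that $-\|C\|$ is an eigenvalue. Let $F_*$ be the largest $F$ for which $FC$ is realizable. A covariance matrix is positive semidefinite, so $F_*\le1/\|C\|$.

The maximizer at $F_*$ gives some configuration probability zero, since otherwise $F_*C$ would be interior. Mixing it with the uniform distribution gives, for small $t>0$,

$$S((1-t)F_*C)\ge S(F_*C)+c\,t\ln(1/t),$$

where here $c>0$ may depend on $C$. By compactness, the upper limit of the left side as $t\to0$ is at most $S(F_*C)$. The slope at $F_*$ is therefore infinite, and $F_c\le F_*$. ∎

The inequality can be strict. For three spins with equal coefficients, realizability ends at $FC_{12}=-1/3$, so $F_c\|C\|\le2/3$.

### B. Random correlations

We consider

$$C=A+G-\operatorname{diag}G,\qquad G=U\Lambda U^{T}.\tag{2}$$

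The matrix $A$ is deterministic, real and symmetric, with zero diagonal and $|A_{ij}|\le a/N$ for a fixed $a$. The matrix $U$ is Haar orthogonal, and $\Lambda$ is deterministic, real, diagonal and traceless.

**Theorem 2.** *Suppose that $\|C\|\to\lambda>0$ in probability, that $\|\Lambda\|\le\lambda+o(1)$, and that*

$$N^{-1}\operatorname{tr}\Lambda^2\to v\le\lambda^2/4,\tag{H1}$$

$$\liminf_{N\to\infty} N^{-1}\ln\det(I+F\Lambda)\ge-1/5\quad\text{for every real } |F|<1/\lambda.\tag{H2}$$

*Then $F_c\to1/\lambda$ in probability. For each $\rho<1/\lambda$, uniformly over complex $|F|\le\rho$, the sum of the series (1) is*

$$N\ln2+\tfrac12\ln\det(I+FC)+\tfrac12\big[vF^2-\ln(1+vF^2)\big]+o(1).\tag{3}$$

*With high probability, $FC$ is realized by an Ising model for all real $|F|\le\rho$. Uniformly in these $F$, its couplings satisfy*

$$\sum_{i\ne j}\big|J_{ij}+[(I+FC)^{-1}]_{ij}\big|^2=O(1/N).\tag{4}$$

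*Both error estimates hold in probability.*

The number $v$ is the limit of $N\langle C^2\rangle$. Condition (H2) says that the rings predict a loss of at most $0.1$ nat per spin.

For the proof, multiply $C$ by a number between $\rho$ and $1/\lambda$. We may then assume that $\rho<1$ and that, for some $\epsilon>0$ and with high probability,

$$\|C\|,\|\Lambda\|\le1-4\epsilon,\qquad \operatorname{tr}\Lambda^2\le N/4,\qquad \ln\det(I+z\Lambda)\ge-\tfrac15z^2N-o(N)\tag{5}$$

for $-1\le z\le1$. The last inequality follows from its values at $z=\pm1$, because

$$-z^{-2}\ln\det(I+z\Lambda)=\sum_i\int_0^1\frac{t\Lambda_{ii}^2\,dt}{1+tz\Lambda_{ii}}$$

is convex in $z$.

We also use concentration on $SO(N)$: a 1-Lipschitz function differs from its mean by more than $t$ with probability at most $2e^{-cNt^2}$ [15]. Restricting $U$ to $SO(N)$ does not change the law of $G$. The map $U\mapsto G$ is 2-Lipschitz, and $\mathbb EG=0$. Hence, for every fixed complex matrix $T$ and $p\ge1$,

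$$\|\operatorname{tr}(GT)\|_{L^p}\le c\sqrt{p/N}\,\|T\|_{\rm HS}.\tag{6}$$

The same inequality gives $\max_{ij}|G_{ij}|\le\frac12N^{-1/2}\ln N$ and $\|\operatorname{diag}G\|_{\rm HS}\le c$ with high probability.

### C. Dividing out the rings

For complex symmetric $B$ with $\|B\|<1$, put $M=I+B$ and

$$g_B(x)=(\det M)^{-1/2}\exp\big[\tfrac12x^T(I-M^{-1})x\big],\qquad L(B)=2^{-N}\sum_\sigma g_B(\sigma).$$

Branches are continued from $B=0$. Thus $L$ is an Ising partition function with its Gaussian part removed:

$$\sum_\sigma e^{-\sigma^TM^{-1}\sigma/2}=2^Ne^{-N/2}(\det M)^{1/2}L(B).\tag{7}$$

If $x=My$, then $2\operatorname{Re}x^*y=|x|^2+|y|^2-|By|^2$ and $|y|\ge|x|/(1+\|B\|)$. So $\operatorname{Re}M^{-1}\succeq(1+\|B\|)^{-1}I$, and for real $x$,

$$|g_B(x)|\le|\det M|^{-1/2}\exp\Big[\frac{\|B\|}{1+\|B\|}\,\frac{|x|^2}2\Big].\tag{8}$$

In particular $g_B\in L^2(\gamma)$, where $\gamma$ is the standard Gaussian measure on $\mathbb R^N$.

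Gaussian integration gives $\int g_B(x)e^{u^Tx-u^Tu/2}d\gamma=e^{u^TBu/2}$. This is the generating function form of the Kibble–Slepian expansion [14]:

$$g_B=\sum_kg_{B,k},\qquad g_{B,k}(x)=\sum_{|d|=2k}c_d(B)\prod_iH_{d_i}(x_i).$$

Here $H_n$ is the monic Hermite polynomial for $\gamma$, and $c_d(B)$ is the coefficient of $u^d$ in $e^{u^TBu/2}$. The function $g_{B,k}$ is both the part of degree $k$ in $B$ and the projection of $g_B$ onto Hermite degree $2k$.

Averaging over spins gives $L=\sum_kL_k$, with

$$L_k(B)=\sum_{|d|=2k}c_d(B)\prod_ih_{d_i},\qquad h_n=\tfrac12[H_n(1)+H_n(-1)].\tag{9}$$

The odd $h_n$ vanish, and $h_0=1$, $h_2=0$, $h_4=-2$. In particular $L_1=0$. Since $H_n(1)=\mathbb E(1+i\xi)^n$ for a standard Gaussian $\xi$, we also have $|h_n|\le n^{n/2}$. Equation (8) and Cauchy's estimate give the crude bound

$$|L_k(B)|\le e^{c_0N}\qquad\text{for all $k$, when }\|B\|\le1-\epsilon,\tag{10}$$

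where $c_0$ depends only on $\epsilon$.

The matrix $B$ that reproduces the data will depend on the data, so our estimates must be uniform near $C$. Let $\mathcal N_R$ consist of the matrices $C+E$, where $E$ is complex symmetric with zero diagonal and $\|E\|_{\rm HS}\le RN^{-1/2}$. Let $\nabla$ denote the matrix of derivatives with respect to the off-diagonal variables $B_{ij}=B_{ji}$. The following three lemmas are proved in the Appendices.

**Lemma 3.** *Define $\ell_k$ by $\sum_k\ell_kF^k=e^{vF^2/2}(1+vF^2)^{-1/2}$. For fixed $k$ and $R$, in probability,*

$$\sup_{B\in\mathcal N_R}|L_k(B)-\ell_k|\to0,\qquad \sqrt N\sup_{B\in\mathcal N_R}\|\nabla L_k(B)-\nabla L_k(C)\|_{\rm HS}\to0.$$

**Lemma 4.** *There is $\delta>0$ such that, for every $R$, some constant $c_R$ satisfies*

$$\mathbb E\sup_{\mathcal N_R}|L_k|\le c_R,\qquad\mathbb E\sup_{\mathcal N_R}\|\nabla L_k\|_{\rm HS}\le c_RN^{-1/2}\qquad\text{for all }k\le\delta N.$$

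**Lemma 5.** *For fixed $R,\kappa,\alpha>0$, with high probability $\sup_{\mathcal N_R}|L_k|\le e^{\alpha N}$ for all $k\le\kappa N$.*

### D. Solving the inverse problem

*Proof of Theorem 2.* We first sum $L(FB)=\sum_kF^kL_k(B)$ for $|F|\le\rho$ and $B\in\mathcal N_R$. Choose $\kappa$ and $\alpha$ so that $e^{c_0}\rho^\kappa<1$ and $e^\alpha\rho^\delta<1$. By Eq (10) and Lemma 5, the orders above $\delta N$ have an exponentially small sum with high probability. Cauchy's estimate on $\mathcal N_{R+1}$ gives the same for their gradients.

Lemma 4 bounds the orders between a large constant $k_0$ and $\delta N$, and Lemma 3 treats the rest. Letting $N\to\infty$ and then $k_0\to\infty$, we obtain, uniformly and in probability,

$$L(FB)=e^{vF^2/2}(1+vF^2)^{-1/2}+o(1),\tag{11}$$

$$\sqrt N\,\|F^{-1}(\nabla L)(FB)\|_{\rm HS}\le Z+o(1),\qquad Z=\sqrt N\sum_{2\le k\le\delta N}\rho^{k-2}\|\nabla L_k(C)\|_{\rm HS}.\tag{12}$$

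The variable $Z$ has bounded mean and does not depend on $R$. Since $v\le1/4$, Eq (11) gives $|L|\ge1/2$ with high probability.

Next we compute the correlations of the model in Eq (7), for $B$ with zero diagonal and $\|B\|\le1-\epsilon$. Define the symmetric matrix $\Sigma$ by $d\ln L=\frac12\operatorname{tr}(\Sigma\,dB)$, allowing all symmetric variations. Differentiating Eq (7) gives

$$\langle\sigma\sigma^T\rangle=I+B+\Theta(B),\qquad\Theta(B)=M\Sigma M.$$

The off-diagonal part of $\Sigma$ is $\nabla L/L$. Its diagonal is determined by $\operatorname{diag}\Theta=0$, which follows from $\sigma_i^2=1$. This linear system has matrix $(\delta_{ij}+B_{ij}^2)$, whose inverse is bounded because $\sum_j|B_{ij}|^2\le(1-\epsilon)^2$. Therefore

$$\|\Theta(B)\|_{\rm HS}\le c\,\|\nabla L(B)\|_{\rm HS}/|L(B)|.$$

The choice $B=F(C+E)$ reproduces the correlations $FC$ if

$$E=-F^{-1}\Theta(F(C+E)).\tag{13}$$

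The right side is holomorphic in $(F,E)$, including at $F=0$, and has norm at most $c(Z+o(1))N^{-1/2}$. For large fixed $R$, with probability as close to one as we wish, it maps the ball of radius $RN^{-1/2}$ into the ball of one quarter that radius.

By Cauchy's estimate it is then a contraction, with constant $1/2$, on the ball of half the radius. Iteration from $E=0$ converges uniformly to a solution $E(F)$, which is holomorphic in $F$ and real for real $F$.

For real $F$ we have now found an Ising model with exactly the required correlations. Its couplings are $J_{ij}=-(M^{-1})_{ij}$, where $M=I+FC+FE(F)$. This proves Eq (4). By Eq (7) its entropy is

$$S(FC)=N\ln2+\ln L+\tfrac12\ln\det M+\tfrac12\operatorname{tr}\big[M^{-1}(I+FC)-I\big].$$

The right side is holomorphic for $|F|<\rho$, so $F_c\ge\rho$. Its last two terms equal $\frac12\ln\det(I+FC)+O(\|E\|_{\rm HS}^2)$, and Eq (11) then gives Eq (3). Undoing the rescaling, letting $\rho$ increase to $1/\lambda$, and applying Proposition 1 completes the proof. ∎

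## III. Results for two ensembles

In both examples the eigenvalues are random but independent of the Haar eigenvectors, so we condition on them. We use the semicircle and Marchenko–Pastur laws, including convergence of the extreme eigenvalues to the edges of the support [16].

The first example is the Gaussian version of the thermodynamic limit proposed in Ref [1].

**Corollary 6.** *Let the $C_{ij}$, $i<j$, be independent Gaussians of mean $\mu/N$ and variance $v/N$, with $v>0$. Then, in probability,*

$$\frac1{F_c}\to\begin{cases}2\sqrt v,&|\mu|\le\sqrt v,\\ |\mu|+v/|\mu|,&|\mu|>\sqrt v.\end{cases}\tag{14}$$

*If $v<1/4$ and $|\mu|<(1+\sqrt{1-4v})/2$, the series converges at $F=1$ with high probability, and*

$$\frac{S(C)}N\to\ln2+\frac w4-\frac12\ln(1+w),\qquad w=\frac{1-\sqrt{1-4v}}{1+\sqrt{1-4v}}.\tag{15}$$

*Outside the closure of this region it diverges with high probability.*

*Proof.* Take $A_{ij}=\mu/N$ off the diagonal, and let $G$ be the traceless part of a Gaussian orthogonal ensemble (GOE) matrix. The norm of a GOE matrix with a rank one perturbation tends to the right side of Eq (14) [17], and the diagonal is negligible. This limit $\lambda$ is at least $2\sqrt v$, which gives (H1).

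For the semicircle law of variance $w/(1+w)^2$, with $0\le w\le1$, the mean of $\ln(1+x)$ is $w/2-\ln(1+w)$. This is at least $\frac12-\ln2>-\frac15$, which gives (H2). The same integral turns Eq (3) into Eq (15). ∎

The second example consists entirely of sampling error.

**Corollary 7.** *Let $x^1,\dots,x^K$ be independent standard Gaussian vectors in $\mathbb R^N$, and let $C_{ij}=K^{-1}\sum_kx_i^kx_j^k$ for $i\ne j$. If $\sqrt{N/K}\to y\in(0,1]$, then $F_c\to1/(2y+y^2)$ in probability. The threshold for convergence at $F=1$ is therefore $K/N=3+2\sqrt2$.*

*Proof.* Take $A=0$, and let $G$ be the traceless part of the sample covariance. Then $\lambda=2y+y^2$ and $v=y^2$, so (H1) holds.

The centered Marchenko–Pastur law $\nu$ has nonnegative free cumulants, hence nonnegative moments. For $|F|<1/\lambda$, therefore,

$$-\int\ln(1+Fx)\,d\nu\le-\int\ln(1-x/\lambda)\,d\nu=\ln\frac{2+y}{1+y}-\int_0^1\frac{t\,dt}{1+yt}.$$

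The equality is the logarithmic potential of $\nu$ at its upper edge. The function $t/(1+yt)$ is at most $1/(1+y)$, and by concavity its integral is at most $1/(2+y)$. The integral of its square is thus at most $1/[(1+y)(2+y)]$, so the right side is nonincreasing in $y$. At $y=0$ it equals $\ln2-\frac12<\frac15$, which proves (H2). ∎

## IV. Discussion

For unbiased spins in the ensembles of Theorem 2, the question of when correlations are strong is settled by one eigenvalue. Equation (14) joins the two scales at which this can happen: a mean correlation of order $1/N$, and a scatter of order $1/\sqrt N$. Corollary 7 makes precise, for Gaussian signals, the warning that insignificant correlations can be strong. Sampling error alone destroys convergence unless there are more than about $5.83$ observations per element.

Comparing a few successive terms can mislead. In Corollary 6, $\Delta S_3=\frac16\operatorname{tr}C^3$ stays bounded in probability, while $\Delta S_4\sim-v^2N/4$. The fourth term dwarfs the third for every $v>0$, even where the series converges.

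Divergence also needs careful interpretation. When $\mu>\sqrt v$, it is forced by a singularity at negative $F$, where the reversed correlations cease to be realizable. It does not by itself exhibit a collective transition at positive $F$.

The restrictions matter. We have proved nothing for nonzero magnetization, so the theorem does not cover sparsely firing neurons. Rotational invariance is used essentially in Appendix C, and we have not treated independent non-Gaussian coefficients or binary samples. The constants in (H1) and (H2) are sufficient, and we do not claim they are optimal. Some condition like (H2) is needed, however. If $\Lambda$ has one eighth of its eigenvalues at each of $\pm1$ and the rest at zero, then (H1) holds with $A=0$, but Eq (3) would give a negative entropy near $F=1$.

## Appendix A: Contributions of fixed order

We prove Lemma 3. For $B$ with zero diagonal, Eq (9) is a sum over loopless multigraphs with $k$ edges:

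$$L_k(B)=\sum_\Gamma\prod_ih_{d_i}\prod_{i<j}\frac{B_{ij}^{m_{ij}}}{m_{ij}!}.$$

Here $m_{ij}$ are the edge multiplicities and $d_i$ the degrees. Every occupied vertex of a contributing graph has degree at least four, so there are at most $k/2$ such vertices.

With high probability, all entries of all matrices in $\mathcal N_R$ are at most $N^{-1/2}\ln N$ in modulus. Each first derivative of $L_k$ is then $O(N^{-3/2}\ln^kN)$. A second derivative with respect to two pairs that cover $j$ vertices is $O(N^{1-j}\ln^kN)$. Each pair has $O(N^{j-2})$ such partners, so the Hessian has norm $O(N^{-1}\ln^kN)$.

This proves the assertion about gradients. It also shows that $L_k$ varies by $o(1)$ on $\mathcal N_R$. By the bound on first derivatives, removing $A$ changes $L_k(C)$ by $O(N^{-1/2}\ln^kN)$. We may therefore evaluate the graph sum on $G$.

Obtain any fixed number of rows of $U$ by Gram–Schmidt from independent standard Gaussian vectors $\xi_i$, scaled by $N^{-1/2}$. The matrix of Gram–Schmidt coefficients tends to the identity. The central limit theorem for $N^{-1/2}\xi_i^T\Lambda\xi_j$ then shows that the variables $\sqrt NG_{ij}$, $i<j$, tend to independent centered Gaussians of variance $v$. By Eq (6), their joint moments converge too.

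Graphs with fewer than $k/2$ vertices vanish in the limit, and the others are 4-regular. The variance of their sum tends to zero, since disjoint graphs are asymptotically uncorrelated and only a fraction $O(1/N)$ of pairs overlap.

The limiting mean comes from graphs with all multiplicities even, which are disjoint unions of doubled cycles. Cycles of length $n\ge3$ contribute

$$\frac{N^n}{2n}(-2)^n\Big(\frac v{2N}\Big)^n=\frac{(-v)^n}{2n}.$$

Quadruple edges contribute $v^2/4$, which is the same expression at $n=2$. Summing over disjoint unions gives

$$\sum_k\ell_kF^k=\exp\sum_{n\ge2}\frac{(-vF^2)^n}{2n}=\frac{e^{vF^2/2}}{\sqrt{1+vF^2}}.\qquad∎$$

## Appendix B: Orders up to a small multiple of $N$

We prove Lemma 4. Throughout, $1\le k\le\delta N$.

**A moment bound.** For a standard Gaussian vector $\xi$, the ratio $\xi^T\Lambda\xi/|\xi|^2$ has the law of $G_{11}$ and is independent of $|\xi|$. Hence $\mathbb E|G_{11}|^k\le N^{-k}\mathbb E|\xi^T\Lambda\xi|^k$. By Eq (5), for $0<t<1/2$,

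$$\mathbb Ee^{\pm t\xi^T\Lambda\xi}\le\exp\frac{Nt^2}{4(1-2t)}.$$

Using $|x|^k\le(k/et)^k(e^{tx}+e^{-tx})$ with $t=\sqrt{2k/N}$ gives

$$\|G_{11}\|_{L^k}\le2^{1/k}(1+c\sqrt\delta)\sqrt{k/(2eN)}.$$

For a complex vector $u$, write $e^{i\phi/2}u=x+iy$. Then $\operatorname{Re}(e^{i\phi}u^TGu)=x^TGx-y^TGy$, whose $L^k$ norm is at most $|u|^2\|G_{11}\|_{L^k}$. The average of $|\cos\phi|^k$ is at least $1/(k+1)$, so

$$\|u^TGu\|_{L^k}\le(2k+2)^{1/k}(1+c\sqrt\delta)\,|u|^2\sqrt{k/(2eN)}.\tag{B1}$$

**One coefficient.** Fix a small $\eta>0$. For a multi-index with $|d|=2k$ and all nonzero entries at least three, put $r_i^2=4$ if $d_i=4$, and $r_i^2=\eta d_i$ otherwise. With $u_i=r_ie^{i\phi_i}$, Cauchy's formula gives

$$|c_d(B)|\le\frac1{k!\,r^d}\operatorname{avg}_\phi\big|\tfrac12u^TBu\big|^k.$$

Let $u'$ be the restriction of $u$ to the sites with $d_i=4$. Then $|u|^2\le2k$ and $|u-u'|^2\le2\eta k$. For $B=C+E$ we have

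$$u^TBu=u'^TGu'+Y+u^T(A+E)u,$$

where $Y=\operatorname{tr}(GT)$ and $T=uu^T-u'u'^T-\operatorname{diag}(u_i^2)$. Since $\|T\|_{\rm HS}\le c(k\sqrt\eta+\sqrt k)$, Eq (6) gives

$$\|Y\|_{L^{2k}}\le c(\sqrt\eta+k^{-1/2})\,k\sqrt{k/N}.\tag{B2}$$

The support of $u$ has at most $k$ sites. Thus, uniformly on $\mathcal N_R$,

$$|u^T(A+E)u|\le2ak^2/N+2kRN^{-1/2}.$$

Minkowski's inequality and $k!\ge(k/e)^k$ now yield

$$\mathbb E\sup_{\mathcal N_R}|c_d|\le r^{-d}\tau^k\Big(\frac{ek}{2N}\Big)^{k/2},\qquad\tau=1+c(\sqrt\eta+\sqrt\delta)+c_Rk^{-1/2}.\tag{B3}$$

Here $c$ may depend on $a$, but not on $\eta$, $\delta$ or $R$.

**Summing coefficients.** Take $z=2\sqrt{k/N}$, with $\delta$ small enough that $z\le\eta/2$. Then

$$\sum_{|d|=2k}r^{-d}\prod_i|h_{d_i}|\le z^{-k}\Big[1+\frac{z^2}8+\sum_{n\ge3}\Big(\frac z\eta\Big)^n\Big]^N\le\Big(\frac{eN}{4k}\Big)^{k/2}e^{16k\sqrt\delta/\eta^3}.\tag{B4}$$

Combining this with Eq (B3),

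$$\mathbb E\sup_{\mathcal N_R}|L_k|\le\Big[\frac e{\sqrt8}\,\tau\,e^{16\sqrt\delta/\eta^3}\Big]^k.$$

Since $e<\sqrt8$, we can choose $\eta$ and then $\delta$, independently of $R$, so that the right side is at most $c_R\theta^k$ with $\theta<1$.

**The gradient.** Differentiating $e^{u^TBu/2}$ in $B_{ij}$ multiplies it by $u_iu_j$. Therefore

$$(\nabla L_{k+1})_{ij}=\sum_{d',p,q}h_{p+1}h_{q+1}\Big(\prod_lh_{d'_l}\Big)c_{d'+pe_i+qe_j}.$$

Here $p,q\ge3$ are odd, $d'$ vanishes at $i$ and $j$, and $|d'|+p+q=2k$.

Fix $d',p,q$ and the phases, attaching two of the phases to the marked sites. Only $Y$ then depends on $(i,j)$ in our bound for $|u^TBu|$. For any nonnegative random variable $X$, two applications of Minkowski's inequality give

$$\mathbb E\Big[\operatorname{avg}_{ij}(X+|Y_{ij}|)^{2k}\Big]^{1/2}\le\Big(\|X\|_{L^k}+\max_{ij}\|Y_{ij}\|_{L^{2k}}\Big)^k.$$

By Eqs (B1) and (B2), the bound (B3) thus also holds for the root mean square of the coefficient over the allowed $(i,j)$.

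Passing to the Hilbert–Schmidt norm costs at most a factor $N$. In Eq (B4), each marked site supplies the additional factor

$$\sum_{p\ge3}|h_{p+1}|\Big(\frac z{\eta p}\Big)^{p/2}\le c_\eta z^{3/2}.$$

The result is at most $c_R\theta^kNz^3=8c_R\theta^kk^{3/2}N^{-1/2}$, which proves the lemma. ∎

## Appendix C: Orders proportional to $N$

Absolute values lose too much at these orders. We instead bound the second moment of each order by a positive Gaussian integral.

Partition the sites into a bounded number $n$ of blocks. Let $V$ be the space of vectors constant on each block, and let $P$ be the orthogonal projection onto $V$. Let $B_0$ be real symmetric, with

$$\|B_0\|\le1-3\epsilon,\qquad\ln\det(I+zB_0)\ge-\tfrac15z^2N-o(N)\quad(-1\le z\le1).\tag{C1}$$

In Lemmas 8 and 9, constants $c$ do not depend on $n$. The $o(N)$ terms may depend on fixed parameters such as $n$ and $\kappa$, and are otherwise uniform.

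### 1. A Gaussian estimate

Write $x=(t,r\omega)$, where $t\in V$ and $\omega$ is a unit vector in $V^\perp$. Let $X=(t,r\omega)$ have law $\gamma$. Put $X'=(t,r\omega')$, where $\omega'$ is uniform subject to $\omega\cdot\omega'=q$. Define

$$\mathcal K_f(q)=\mathbb Ef(X)\overline{f(X')}.$$

**Lemma 8.** *For fixed $s_1$ and $f=g_{B_0}\mathbf 1\{|x|^2\le s_1N\}$,*

$$\mathcal K_f(q)\le\exp\big[N\min(0.3q^2,\,0.2)+o(N)\big].$$

*Proof.* By Cauchy–Schwarz and Eq (C1),

$$\mathcal K_f(q)\le\|g_{B_0}\|^2_{L^2(\gamma)}=\det(I-B_0^2)^{-1/2}\le e^{N/5+o(N)}.$$

It remains to treat $q^2\le2/3$. Put $\chi(s)=\frac12(s-1-\ln s)$, the rate function of $r^2/N$.

We first bound a spherical average. Let $H$ be a subspace of bounded codimension, let $x_0\perp H$ have length $O(\sqrt N)$, and let $s$ lie in a compact subset of $(0,\infty)$. With $M=I+B_0$ and $Q_0=M^{-1}-\frac12I\succ0$, we have

$$g_{B_0}(x)=(\det M)^{-1/2}e^{|x|^2/4}e^{-x^TQ_0x/2}.$$

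Completing the square and using interlacing of eigenvalues gives

$$\int_He^{-(x_0+y)^TQ_0(x_0+y)/2-|y|^2/(4s)}\,dy\le(2\pi)^{N/2}\det\Big(Q_0+\frac I{2s}\Big)^{-1/2}e^{O(1)}.$$

Restrict the integral to a shell of unit width at $|y|=\sqrt{sN}$. The shell has volume $(2\pi es)^{N/2}e^{o(N)}$, and the logarithm of the integrand changes by $O(\sqrt N)$ across it. Also

$$M\Big(Q_0+\frac I{2s}\Big)=\frac{1+s}{2s}\Big(I-\frac{s-1}{s+1}B_0\Big).$$

With Eq (C1), these facts give

$$\operatorname*{avg}_{y\in H,\ |y|^2=sN}g_{B_0}(x_0+y)\le e^{|x_0|^2/4+N\Psi(s)+o(N)},\qquad\Psi(s)=\chi\Big(\frac{1+s}2\Big)+\frac1{10}\Big(\frac{s-1}{s+1}\Big)^2.\tag{C2}$$

Now let $s=r^2/N$. Since $f\le e^{cN}$ and $\chi(s)\to\infty$ as $s\to0$, values of $s$ below a small constant contribute at most one to $\mathcal K_f$.

Because $\ln g_{B_0}$ is a constant plus a quadratic form,

$$g_{B_0}(X)g_{B_0}(X')=g_{B_0}(X_+)g_{B_0}(X_-),\qquad X_\pm=(X\pm X')/\sqrt2.$$

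The components of $X_+$ and $X_-$ in $V$ are $\sqrt2t$ and $0$. Their components in $V^\perp$ have squared lengths $Ns(1\pm q)$, and their directions form a uniform orthonormal pair.

Apply Eq (C2) first to $X_-$ given $X_+$, and then to $X_+$. The factor $e^{|t|^2/2}$ cancels the Gaussian weight of $t$ and leaves a volume polynomial in $N$. The remaining exponent is the supremum over $s$ of

$$\Psi(s(1+q))+\Psi(s(1-q))-\chi(s)=-\tfrac14\ln(1-q^2)+\varphi(\alpha_+)+\varphi(\alpha_-).$$

Here $e^{2\alpha_\pm}=s(1\pm q)$ and $\varphi(\alpha)=-\frac12\ln\cosh\alpha+\frac1{10}\tanh^2\alpha$.

The function $\varphi$ is even and concave, and $\alpha_+-\alpha_-=\operatorname{artanh}q$. The maximum is therefore at $\alpha_-=-\alpha_+$. With $z=q/(1+\sqrt{1-q^2})$, its value is

$$\tfrac12\ln(1+z^2)+\tfrac15z^2\le0.7z^2\le0.3q^2,$$

where the last step uses $q^2\le2/3$. ∎

### 2. Averaging over rotations

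**Lemma 9.** *Let $B$ be complex symmetric with $\|B-B_0\|\le2\eta$, where $0<\eta\le\epsilon$. Let $O$ be Haar distributed among the orthogonal matrices that fix $V$ pointwise. Then, for $k\le\kappa N$,*

$$\mathbb E_O|L_k(O^TBO)|^2\le e^{c\eta N+o(N)},$$

*where $c$ depends only on $\epsilon$.*

*Proof.* We have $L_k(O^TBO)=2^{-N}\sum_\sigma g_{B,k}(O\sigma)$. Divide the cube into slices by fixing the magnetization $m_j$ of every block. There are at most $(N+1)^n$ slices, so it suffices to bound the contribution of one.

Let $p$ be the fraction of the cube in this slice, and put $b=|P\sigma|^2/N$. Thus $b$ is the mean of $m_j^2$, weighted by block size. The relative entropy of a spin of mean $m$ with respect to a fair spin is

$$\mathcal I(m)\ge m^2/2+m^4/12+m^6/30.$$

Counting configurations and applying Jensen's inequality gives

$$p\le\exp[-N(b/2+b^2/12+b^3/30)].\tag{C3}$$

*Slices with $b\ge5/8$.* For $|F|=1$,

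$$|\det(I+FB)|\ge e^{-c\eta N}\det(I+(\operatorname{Re}F)B_0)\ge e^{-N/5-c\eta N-o(N)}.$$

Equation (8) and Cauchy's estimate then give $|g_{B,k}(x)|\le e^{(0.35+c\eta)N+o(N)}$ on $|x|^2=N$. Equation (C3) gives $p\le e^{-0.353N}$, which suffices.

*Slices with $b<5/8$.* All points of the slice have the form $(t_0,r_0\omega_\sigma)$, with $|t_0|^2=bN$ and $r_0^2=(1-b)N$. Define

$$\Pi(t,r)=\mathbb E_O\big|\operatorname{avg}_\sigma g_{B,k}(t,rO\omega_\sigma)\big|^2.$$

We must bound $p^2\Pi(t_0,r_0)$.

Let $q=\omega_\sigma\cdot\omega_{\sigma'}$ for two independent uniform points of the slice, and put $\mathcal Q(f)=\mathbb E_q\mathcal K_f(q)$. The mean of $\Pi$ under the Gaussian law of $(t,r)$ is exactly $\mathcal Q(g_{B,k})$.

The function $\Pi$ is a nonnegative polynomial of degree at most $4\kappa N$ in $n+1$ variables. By Markov's inequality for derivatives of polynomials, its maximum on a unit cube is at most $N^{O(1)}$ times its integral there. On a unit cube containing $(t_0,r_0)$, the Gaussian density of $(t,r)$ is $(1-b)^{N/2}e^{o(N)}$. Hence

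$$\Pi(t_0,r_0)\le(1-b)^{-N/2}e^{o(N)}\mathcal Q(g_{B,k}).\tag{C4}$$

Decompose $f\in L^2(\gamma)$ into components $f_l$ that are spherical harmonics of degree $l$ in $\omega$. The Funk–Hecke formula gives

$$\mathcal Q(f)=\sum_l\beta_l\|f_l\|^2,\qquad\beta_l=\mathbb E_qP_l(q),$$

where $P_l$ is the Gegenbauer polynomial normalized by $P_l(1)=1$. The addition theorem for spherical harmonics shows that $0\le\beta_l\le1$.

Projection onto a Hermite degree commutes with rotations, and therefore with $f\mapsto f_l$. Consequently

$$\mathcal Q(g_{B,k})\le\mathcal Q(g_B).\tag{C5}$$

This is the step that controls all orders at once.

By Eq (8), we can choose $s_1=s_1(\epsilon)$ so that the part of $g_B$ outside $|x|^2\le s_1N$ has $L^2(\gamma)$ norm at most one. Inside this ball, $|g_B|\le e^{c\eta N}g_{B_0}$. Now $\mathcal Q^{1/2}$ is a seminorm bounded by the $L^2$ norm, and $|\mathcal K_f|\le\mathcal K_{|f|}$. Lemma 8 therefore gives

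$$\mathcal Q(g_B)\le e^{c\eta N+o(N)}\,\mathbb E_q\,e^{N\min(0.3q^2,\,0.2)}.\tag{C6}$$

It remains to count pairs. Suppose two configurations in the slice have empirical covariance $\gamma_j$ in block $j$. By Pinsker's inequality, their joint empirical law in that block has relative entropy at least $2\mathcal I(m_j)+\gamma_j^2/2$ with respect to two fair spins. The weighted mean of the $\gamma_j$ is $(1-b)q$. There are polynomially many joint empirical laws, so Jensen's inequality gives

$$p^2\Pr(q)\le\exp\big\{-N\big[b+b^2/6+\tfrac12(1-b)^2q^2\big]+o(N)\big\}.$$

In view of Eqs (C4)–(C6), the lemma follows if

$$\min(0.3q^2,\,0.2)-\tfrac12(1-b)^2q^2\le b+\tfrac16b^2+\tfrac12\ln(1-b).\tag{C7}$$

The right side is concave, vanishes at $b=0$, and exceeds $0.19$ at $b=5/8$. It is therefore at least $0.3b$ on this interval. The left side is largest at $q=0$ or at $q^2=2/3$. The first case is immediate, and the second follows from

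$$0.3b+\tfrac13(1-b)^2\ge0.2325>0.2.\qquad∎$$

### 3. Proof of Lemma 5

We choose a small $\eta>0$ first, and a small $\zeta\in(0,\epsilon/2)$ afterwards.

**Replacing $A$ by blocks.** This is a spectral form of weak regularity [18]. Since $\|A\|_{\rm HS}\le a$, at most $16a^2/\zeta^2$ eigenvalues of $A$ exceed $\zeta/4$ in modulus. Their unit eigenvectors have entries bounded by $4a/(\zeta\sqrt N)$.

Multiply these entries by $\sqrt N$, round them on a sufficiently fine fixed grid, and group sites with equal rounded values. This gives a bounded number of blocks, with $\|(I-P)A\|\le\zeta/2$. Hence

$$\|A-PAP\|\le\zeta,\qquad\|A-PAP\|_{\rm HS}\le a.$$

Set $B_0=PAP+G$. With high probability, every matrix in $\mathcal N_R$ has the form $B_0+D$, with

$$\|D\|\le2\zeta,\qquad\|D\|_{\rm HS}\le a',\tag{C8}$$

where $a'\ge1$ does not depend on $\zeta$ or $\eta$. In particular, the event $\Omega=\{\|B_0\|\le1-3\epsilon\}$ has high probability. On $\Omega$, Eq (5) and interlacing give Eq (C1), because $PAP$ has bounded rank. Both $\Omega$ and the law of $B_0$ are invariant under the rotations of Lemma 9.

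**Small perturbations.** Let $W=\frac\eta8(W_1+iW_2)$. Here $W_1$ and $W_2$ are independent of each other and of $G$, and are real symmetric with density proportional to $e^{-N\operatorname{tr}W_j^2/4}$. Then $\|W\|\le\eta$ with high probability. Invariance, Lemma 9 and Markov's inequality show that, with high probability over $G$,

$$\sum_{k\le\kappa N}\mathbb E_W\big[|L_k(B_0+W)|^2;\ \|W\|\le2\eta\big]\le e^{c\eta N}.\tag{C9}$$

Fix such a $G$, and let $D$ be any complex symmetric matrix with $\|D\|_{\rm HS}\le\eta^2$. The law of $W$ is invariant under multiplication by a phase, so the mean value property gives

$$|L_k(B_0+D)|\le2\,\mathbb E_W\big[|L_k(B_0+D+W)|;\ \|W\|\le\eta\big].$$

The density of $W+D$ with respect to $W$ has $L^2$ norm $\exp(16N\|D\|_{\rm HS}^2/\eta^2)$. Cauchy–Schwarz and Eq (C9) therefore give

$$|L_k(B_0+D)|\le e^{c\eta N}\qquad\text{for all }k\le\kappa N\text{ and }\|D\|_{\rm HS}\le\eta^2.\tag{C10}$$

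The constant $c$ does not depend on $\zeta$.

**The perturbations we need.** For $D$ as in Eq (C8), consider the polynomial $z\mapsto L_k(B_0+zD)$. On $|z|=\eta^2/a'$ it obeys Eq (C10), and on $|z|=\epsilon/\zeta$ it obeys Eq (10). Hadamard's three circles theorem at $z=1$ gives

$$\frac1N\ln|L_k(B_0+D)|\le c\eta+c_0\,\frac{\ln(a'/\eta^2)}{\ln(a'/\eta^2)+\ln(\epsilon/\zeta)}.$$

Choosing $\eta$ and then $\zeta$ small makes the right side less than $\alpha$. ∎
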